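\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathcal I}
\newcommand{\FF}{\mathcal F}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\err}{\mathfrak e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{hyp}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{The exact evidence of Bayesian regression and deep networks with orthogonally invariant matrices, at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica method and expectation propagation predict a formula for the mutual information of high-dimensional Bayesian regression with an orthogonally invariant design. For a general spectrum, existing proofs require a high-temperature condition. We prove the formula for every prior with a finite second moment, every bounded spectrum and every noise level, whatever the number of fixed points. The design only needs to be invariant within groups of features, which allows non-identically distributed data with a variance profile. We also obtain the entropy of the output of generalized linear models and of deep networks with orthogonally invariant weights. These results follow from one Gaussian equivalence theorem: through any Lipschitz channel, a randomly rotated signal carries the same information as a partly revealed Gaussian vector, plus an explicit cost that depends on the signal alone. The proof combines a rotation interpolation with integration by parts on the orthogonal group.
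\end{abstract}

\section{Introduction}

We consider the Bayesian linear model
\begin{equation}\label{eq:lin}
y=Ax+Z,
\end{equation}
where $A\in\RR^{m\times n}$ is a known design, the coefficients $x\in\RR^n$ are drawn independently from a prior, and $Z$ is standard Gaussian. The noise level is absorbed in $A$, and $m$ and $n$ grow proportionally. The quantity of interest is the mutual information $I(x;y\mid A)$. Up to the entropy of the noise, it is minus the expected log-evidence. Its derivative in the signal strength gives the Bayes prediction risk, and its singularities locate the phase transitions of the learning problem.

For designs with iid Gaussian entries, its limit was predicted in \cite{Tanaka} and established in \cite{RP,BMDK,BKMMZ}. Such designs always have a Marchenko--Pastur spectrum. The standard model for an arbitrary spectrum is a right orthogonally invariant matrix, meaning that $AO$ has the law of $A$ for every orthogonal $O$.

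\subsection{Main contributions and related works}

\subsubsection{The replica conjecture for orthogonally invariant matrices}

A formula for $I(x;y\mid A)$ in this model was conjectured by Takeda, Uda and Kabashima \cite{TUK} and by Tulino, Caire, Verd\'u and Shamai \cite{TCVS}. It is the smallest value of a potential over the solutions of a fixed-point system. The potential is an averaged form of the expectation consistent free energy of Opper and Winther \cite{OW}. The system is the state evolution of expectation propagation, or vector approximate message passing \cite{RSF,Takeuchi}. The prediction was extended to generalized linear models in \cite{Kab}, and to deep networks in \cite{Reeves,Gabrie}. It is the usual benchmark for algorithms on such designs, see for instance \cite{ZJVM}.

Two kinds of proofs are available. The first needs an iid Gaussian factor in each matrix. It covers linear models whose design is a product containing such a factor \cite{BMMK}, and networks with Gaussian weights, with two layers \cite{Gabrie} or any number of layers \cite{CX}. The second, due to Li, Fan, Sen and Wu \cite{LFSW}, is the closest to our result. It treats invariant designs in \eqref{eq:lin} under a high-temperature condition, which confines the eigenvalues of $A^\top A$ to a short interval. To our knowledge the general case has remained open. It includes first-order transitions, where several fixed points compete and one has to prove which of them is selected. Theorem \ref{thm:lin} proves the conjectured formula with no such restriction.

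\subsubsection{A Gaussian equivalent for a randomly rotated signal}

Let $O$ be a Haar rotation and $\rho=\EE|x|^2/n$. For $0\le v\le\rho$, set
\begin{equation}\label{eq:Gv}
G_v=\sqrt{\rho-v}\,G^\circ+\sqrt v\,G,
\end{equation}
where $G^\circ,G$ are independent standard Gaussian vectors and $G^\circ$ is revealed to the observer. Write $\II(X)$ for the information that $X+Z$ carries about $X$, given $O$ and everything else that is revealed. Theorem \ref{thm:main} states that, for a Lipschitz map $f$,
\begin{equation}\label{eq:intro}
\II(f(Ox))=\min_{0\le v\le\rho}\big\{\mathcal R_x(v)+\II(f(G_v))\big\}+o(n),
\qquad
\mathcal R_x(v)=\sup_{\gamma\ge0}\Big\{\II(\sqrt\gamma\,x)-\frac n2\log(1+\gamma v)\Big\}.
\end{equation}
The signal and the channel thus interact through one scalar. The coordinates of $x$ may be dependent, and $f$ need not act coordinate by coordinate. For this reason the theorem can be iterated.

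\subsubsection{Application to non-identically distributed data and to deep networks}

Applying \eqref{eq:intro} to one group of features at a time, we treat designs that are invariant only within groups. An example is a Gaussian design in which every sample has its own variance on each group, as happens for mixtures with class-dependent variances. The dynamics of expectation propagation on variance-profile designs are studied in \cite{XS}; here we compute the exact evidence. Applying \eqref{eq:intro} to one layer at a time gives the entropy of the output of a network of any fixed depth, with arbitrary bounded singular values in every layer (Theorem \ref{thm:deep}).

\subsubsection{The rotation interpolation}

We mix $Ox$ with an independent Gaussian vector through a plane rotation of angle $\theta$. One output goes through $f$, and the other through a Gaussian channel. The angle $\theta=0$ gives the original problem, and $\theta=\pi/2$ gives the two decoupled problems in \eqref{eq:intro}. In between, the information satisfies a one-dimensional transport equation whose flow is expanding. Conservation along the flow gives the upper bound. An expanding flow cannot increase slopes, and this gives the lower bound.

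Several ingredients are borrowed. Following an ordinary differential equation whose flow is expanding, and averaging over perturbations to make overlaps concentrate, are the ideas of the adaptive interpolation method \cite{BM,BKMMZ}. Describing the information by a first-order equation is in the spirit of \cite{Mourrat}. We integrate by parts under the Haar measure as is done for resolvents in \cite{PV}. The monotonicity of the flow is a matrix form of the single-crossing property of \cite{GWSV}. Plane rotations of a pair of inputs are a classical tool for Gaussian extremal problems, see \cite{GN}.

\subsection{Organization of the paper}

Section \ref{sec:not} contains the notation, the assumptions and some facts on Gaussian channels. The results are stated in Section \ref{sec:res} and proved in Section \ref{sec:proof}. Three auxiliary proofs are given in the Appendix.

\section{Notation and preliminaries}\label{sec:not}

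We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|X\|_2=(\EE|X|^2)^{1/2}$. The letter $Z$ denotes a standard Gaussian noise that is independent of everything else. A \emph{rotation} is a Haar distributed element of a special orthogonal group.

Our random vectors are functions of independent \emph{inputs}. An input is either a rotation, which is always revealed, or a standard Gaussian vector, which is declared hidden or revealed. If $\FF$ is generated by the revealed inputs, we set
\[
\II(X)=I(X;X+Z\mid\FF).
\]

\begin{definition}
Let $g$ gather the vector arguments of a map $a$, and let $\mathbf O=(O_1,\dots,O_r)$ gather its rotations. The map is \emph{$B$-regular} if $r\le B$, all dimensions are at most $Bn$, the rotations have size at least $n/B$, and
\[
|a(0,\mathbf O)|\le B\sqrt n,\qquad |a(g,\mathbf O)-a(g',\mathbf O)|\le B|g-g'|,
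\]
\[
|a(g,\mathbf O)-a(g,\mathbf O')|\le B(\sqrt n+|g|)\max_j\|O_j-O_j'\|.
\]
\end{definition}

Composing regular maps and multiplying by rotations preserve regularity, with a new constant that depends only on $B$.

\begin{hyp}\label{hyp}
The source $x\in\RR^n$ is a $B$-regular function of a family of inputs. The channel $f(w)$ is a $B$-regular function of $w\in\RR^n$ and of a second family of inputs, which we omit from the notation. The two families and the rotation $O\in SO(n)$ are independent.
\end{hyp}

The next lemma collects known formulas, see \cite{GSV} for (i), \cite{PP} for (ii) and \cite{PalV} for (iii).

\begin{lem}\label{lem:calc}
Let $X,X'$ be square-integrable random vectors, and let $\mathcal G$ be side information independent of the noise.
\begin{itemize}
\item[(i)] The map $t\mapsto I(X;\sqrt tX+Z\mid\mathcal G)$ is concave, with derivative $\frac12\EE\Tr\Cov(X\mid\mathcal G,\sqrt tX+Z)$.
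\item[(ii)] If the fourth moments are finite, then
$\frac{d}{dt}\EE\Tr\Cov(X'\mid\mathcal G,\sqrt tX+Z)=-\EE\|\Cov(X',X\mid\mathcal G,\sqrt tX+Z)\|_F^2$.
\item[(iii)] Along a path $X_\theta$ that is $C^1$ in $L^2$, we have $\frac d{d\theta}\II(X_\theta)=\EE\big[\dot X_\theta\cdot(X_\theta-\EE[X_\theta\mid\FF,X_\theta+Z])\big]$. Moreover,
\[
|\II(X)-\II(X')|\le\|X-X'\|_2\max(\|X\|_2,\|X'\|_2).
\]
\end{itemize}
\end{lem}

The formula of \cite{PalV} gives (iii) for linear paths. This yields the inequality, which in turn extends the formula to $C^1$ paths.

For a source $x$, let $\mmse(\gamma)=\frac2n\frac d{d\gamma}\II(\sqrt\gamma x)$. By (ii) and the Cauchy--Schwarz inequality, $\mmse'\le-\mmse^2$. This is the single-crossing property:
\begin{equation}\label{eq:cross}
\gamma\mapsto\frac1{\mmse(\gamma)}-\gamma\quad\text{is nondecreasing and at least }1/\rho.
\end{equation}
For iid coordinates it only requires a second moment \cite{GWSV}. The function maximized in the definition \eqref{eq:intro} of $\mathcal R_x(v)$ is therefore nondecreasing while \eqref{eq:cross} is at most $1/v$, and nonincreasing while it is at least $1/v$. In particular, its stationary points are global maximizers.

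\begin{lem}[van Trees inequality \cite{GL}]\label{lem:vT}
Let $G$ be standard Gaussian in $\RR^n$ and let $a$ be $\sqrt\Gamma$-Lipschitz. Then $\EE\Tr\Cov(G\mid a(G)+Z)\ge n/(1+\Gamma)$.
\end{lem}

Let $\mathcal R^\Gamma_x$ be defined as $\mathcal R_x$, with $\gamma$ restricted to $[0,\Gamma]$. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:trunc}
If $f$ is $\sqrt\Gamma$-Lipschitz in $w$, the minimum in \eqref{eq:intro} is attained, and it is unchanged when $\mathcal R_x$ is replaced by $\mathcal R_x^\Gamma$.
\end{lem}

\section{Main results}\label{sec:res}

\subsection{Gaussian equivalent of a rotated signal}

\begin{thm}\label{thm:main}
For every $B$ there is a sequence $\varepsilon_n\to0$ such that, under Assumption \ref{hyp},
\[
\Big|\,\II(f(Ox))-\min_{0\le v\le\rho}\big\{\mathcal R_x(v)+\II(f(G_v))\big\}\Big|\le n\varepsilon_n,
\]
where $\rho=\EE|x|^2/n$, and $G_v$ and $\mathcal R_x$ are given by \eqref{eq:Gv} and \eqref{eq:intro}.
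\end{thm}

\subsection{Evidence of Bayesian linear regression}

In \eqref{eq:lin}, split the features into a fixed number $K$ of groups of sizes $n_k\ge n/B$, and write $A=(A_1|\cdots|A_K)$. The coefficients are independent of each other and of $A$. In group $k$ they follow a fixed prior $\mu_k$, with positive variance and second moment $\rho_k<\infty$. Let $i_k(\gamma)$ and $\mmse_k(\gamma)$ be the mutual information and the minimum mean square error of the scalar channel $\sqrt\gamma X+Z$ with $X\sim\mu_k$. For $v\in\RR_+^K$, let $V$ be the diagonal matrix equal to $v_k$ on group $k$, and define
\[
\Phi_A(\gamma,v)=\frac12\log\det(I+AVA^\top)+\sum_{k=1}^Kn_k\Big(i_k(\gamma_k)-\frac12\log(1+\gamma_kv_k)\Big).
\]

\begin{thm}\label{thm:lin}
Suppose that $m\le Bn$, that $\|A\|\le B$, and that the law of $A$ is invariant under right multiplication by $SO(n_1)\times\dots\times SO(n_K)$. Then
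\[
I(x;y\mid A)=\EE\,\mathcal L(A)+o(n),\qquad \mathcal L(A)=\min_{v\in\prod_k[0,\rho_k]}\ \sup_{\gamma\in\RR_+^K}\Phi_A(\gamma,v).
\]
If no $A_k$ vanishes, $\mathcal L(A)$ is the smallest value of $\Phi_A$ over the solutions $\gamma_k\ge0$, $v_k>0$ of
\begin{equation}\label{eq:fp}
\mmse_k(\gamma_k)=\frac{v_k}{1+\gamma_kv_k}=\frac1{n_k}\Tr_k\big[(V^{-1}+A^\top A)^{-1}\big],\qquad1\le k\le K,
\end{equation}
where $\Tr_k$ is the trace of the $k$-th diagonal block.
\end{thm}

For $K=1$ this is the conjecture of \cite{TUK,TCVS}. Indeed, let $E$ be the common value in \eqref{eq:fp}, and let $\mathsf R$ be the $R$-transform of the spectral distribution of $A^\top A$. The system reads $E=\mmse_1(\gamma)$ and $\gamma=\mathsf R(-E)$. At a solution,
\[
\frac1n\Phi_A=i_1(\gamma)-\frac{\gamma E}2+\frac12\int_0^E\mathsf R(-z)\,dz,
\]
which is the usual replica-symmetric potential.

For $K>1$, the theorem covers independent entries $A_{ij}\sim\mathcal N(0,a_{ik}^2/n)$, for $j$ in group $k$, with an arbitrary bounded profile $(a_{ik})$. It suffices to condition on $\|A\|\le B$. This event is invariant, and its complement has exponentially small probability for large $B$.

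\subsection{Entropy of deep networks}

Fix a depth $L$ and widths $n_1,\dots,n_{L+1}$ in $[n/B,Bn]$. Consider
\[
x_0=f_0(g_0),\qquad x_\ell=f_\ell(O_\ell x_{\ell-1},g_\ell)\in\RR^{n_{\ell+1}},\quad 1\le\ell\le L.
\]
Here the $O_\ell\in SO(n_\ell)$ are rotations, and the $g_\ell$ are hidden Gaussian inputs of dimension at most $Bn$. The blocks $f_\ell$ are deterministic and $B$-Lipschitz, with $|f_\ell(0)|\le B\sqrt n$. Set $\rho_1=\EE|x_0|^2/n_1$ and $\rho_{\ell+1}=\EE|f_\ell(\sqrt{\rho_\ell}\,G,g_\ell)|^2/n_{\ell+1}$. Each block is summarized by its response to a Gaussian argument,
\[
\psi_0(\gamma)=\II(\sqrt\gamma\,x_0),\qquad\psi_\ell(v,\gamma)=\II\big(\sqrt\gamma\,f_\ell(G_v,g_\ell)\big),
\]
where $G_v$ has total variance $\rho_\ell$.

\begin{thm}\label{thm:deep}
With the convention $\gamma_{L+1}=1$,
\begin{equation}\label{eq:deep}
\II(x_L)=\min_{v_\ell\in[0,\rho_\ell]}\ \sup_{\gamma_1,\dots,\gamma_L\ge0}\Big\{\psi_0(\gamma_1)+\sum_{\ell=1}^L\Big(\psi_\ell(v_\ell,\gamma_{\ell+1})-\frac{n_\ell}2\log(1+\gamma_\ell v_\ell)\Big)\Big\}+o(n).
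\end{equation}
\end{thm}

A weight matrix $ODO'$ followed by a coordinatewise activation consists of two blocks. For the linear block, $\psi_\ell(v,\gamma)=\frac12\log\det(I+\gamma vD^\top D)$. For the activation, $\psi_\ell$ is $n_\ell$ times a scalar mutual information. Hence \eqref{eq:deep} is explicit for the models of \cite{Kab,Reeves,Gabrie} with Lipschitz activations. Its stationarity equations are the predicted ones: by Lemma \ref{lem:calc}(i), they say that the two blocks adjacent to $O_\ell$ both give the error $v_\ell/(1+\gamma_\ell v_\ell)$. The full orthogonal group can be used in place of $SO(n_\ell)$, because a reflection of the output of a block does not change its $\psi$.

The Gaussian noise on the output can be removed for classification.

\begin{cor}\label{cor:lab}
Replace the last block by labels $y_i=\varphi((O_Lx_{L-1})_i,g_{L,i})$, where $\varphi$ is a fixed measurable function with finitely many values. Suppose that $\rho_L$ has a positive limit. Then the Shannon entropy $H(y\mid O_1,\dots,O_L)$ is given by \eqref{eq:deep}, with $\psi_L(v_L,1)$ replaced by $H(\varphi(G_{v_L},g_L)\mid G^\circ)$.
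\end{cor}

This covers the perceptron, and probit and logistic labels.

\begin{rem}[Bayes risk and scope]
Suppose that one of the formulas for $\II(\sqrt tX)$, divided by $n$, converges to $i(t)$ for all $t$. By concavity, the Bayes error on $X$, divided by $n$, tends to $2i'(t)$ outside a countable set of $t$. We give no rate for $\varepsilon_n$, and we make no claim about deterministic designs or efficient algorithms.
\end{rem}

\section{Proof of the main results}\label{sec:proof}

\subsection{The interpolating model}

To prove Theorem \ref{thm:main}, it suffices to obtain an error $o(n)$ along an arbitrary sequence of $B$-regular models.

We first regularize. By Lemmas \ref{lem:calc}(iii) and \ref{lem:trunc}, both sides of \eqref{eq:intro} change by $O(\sqrt\delta\,n)$ if we add to $x$ a new hidden Gaussian vector of variance $\delta$. (To compare the minima, use $v/\rho\in[0,1]$ as the variable.) They change by $o(n)$ if we convolve $f$ in $w$ with a sufficiently narrow Gaussian kernel. After rescaling, we may thus assume that $f$ is smooth in $w$, that $\rho=1$, and that
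\[
x=x^\circ+\sqrt\delta\,g
\]
for a fixed $\delta>0$, with $g$ a hidden input independent of $x^\circ$. Let $\Gamma>1$ be a constant such that $f$ is $\sqrt{\Gamma-1}$-Lipschitz in $w$. For $h\in[0,1]$, the channel $f_h(w)=(f(w),\sqrt h\,w)$ is then $\sqrt\Gamma$-Lipschitz. Set
\[
T_h=\frac1n\II(f_h(Ox)),\qquad\Phi_h(\gamma,v)=\frac{\II(\sqrt\gamma x)+\II(f_h(G_v))}n-\frac12\log(1+\gamma v).
\]
We must show that $T_0-\Phi^\star\to0$, where $\Phi^\star=\min_{v\in[0,1]}\max_{\gamma\in[0,\Gamma]}\Phi_0(\gamma,v)$. By Lemma \ref{lem:calc}, there is a constant $C_0$ such that, for $\gamma\le\Gamma$,
\begin{equation}\label{eq:cont}
|T_h-T_0|\le h,\qquad|\Phi_h(\gamma,v)-\Phi_0(\gamma,v')|\le h+C_0\sqrt{|v-v'|}.
\end{equation}

Fix $\Lambda>1$, and let $(\gamma,\lambda,h)$ range over $\mathcal K=[0,\Gamma]\times[1,\Lambda]\times[0,1]$. Constants $C$ depend only on $B,\delta,\Gamma,\Lambda$. For $\theta\in[0,\pi/2]$ we write
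\[
c=\cos\theta,\qquad s=\sin\theta,\qquad\beta=\lambda+\gamma.
\]
Let $\xi=Ox$ and let $G$ be a new hidden input. For $e\in\RR^2$, put $S_e=e_1\xi+e_2G$. We use the two orthonormal bases $e_\xi=(1,0)$, $e_G=(0,1)$ and $e_w=(c,s)$, $e_p=(-s,c)$, and the vectors
\[
w=S_{e_w}=c\xi+sG,\qquad p=S_{e_p}=-s\xi+cG.
\]
The \emph{data} are $\FF$ and $Y=(Y_1,Y_2,Y_3)=X+Z$, where
\[
X=\big(f_h(w),\ \sqrt\gamma\,p,\ \sqrt{\lambda-1}\,G\big).
\]
The interpolating function is
\[
u(\theta,\gamma,\lambda,h)=\frac1n\II(X)-\frac12\log\beta.
\]
At $\theta=0$ we have $(w,p)=(\xi,G)$, and at $\theta=\pi/2$ we have $(w,p)=(G,-\xi)$. Observing $Y_3$ gives information $\frac n2\log\lambda$ and turns $G$ into $G_{1/\lambda}$. Independence and the chain rule give the first two statements below, and Lemma \ref{lem:calc}(iii) gives the third:
\begin{equation}\label{eq:ends}
u|_{\theta=0}=T_h,\qquad u|_{\theta=\pi/2}=\Phi_h(\gamma,1/\lambda),\qquad|\partial_\theta u|\le C.
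\end{equation}

Let $M$ be the symmetric $2\times2$ matrix defined by
\[
M_{ee'}:=e^\top Me'=\frac1n\EE\Tr\Cov(S_e,S_{e'}\mid\text{data}).
\]
We abbreviate $M_{e_Ge_p}$ to $M_{Gp}$, and similarly for other entries and other matrices. By Lemma \ref{lem:calc}(i),
\begin{equation}\label{eq:immse}
2\partial_\gamma u=M_{pp}-1/\beta,\qquad2\partial_hu=M_{ww}.
\end{equation}
The next lemma attaches an effective precision to the channel and another to the source. It is exact for every $n$.

\begin{lem}\label{lem:mono}
For $\theta>0$ the matrix $M$ is invertible, and $P=M^{-1}\succeq I$. Define $\hat\gamma$ and $\hat\lambda$ by
\[
P_{GG}=\lambda+\gamma c^2+\hat\gamma s^2,\qquad P_{pp}=\gamma+\lambda c^2+\hat\lambda s^2.
\]
Then $0\le\hat\gamma\le\Gamma$ and $1\le\hat\lambda\le1/\delta$. Both are nondecreasing in $\gamma$ and in $\lambda$.
\end{lem}

\begin{proof}
Suppose that $e\cdot e_G=1$, and reveal every input except $G$. Estimating $S_e$ is then the same as estimating $G$, so Lemma \ref{lem:vT} gives $M_{ee}\ge(\lambda+\gamma c^2+\Gamma s^2)^{-1}$.

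Suppose that $e\cdot e_p=1$, and reveal $w$ and the inputs of $x^\circ$ and $f$. Estimating $S_e$ is then the same as estimating $p$. Its posterior is Gaussian with precision $\gamma+\lambda c^2+s^2/\delta$, so $M_{ee}$ is at least the inverse of this number.

As $e_G,e_p$ form a basis, $M$ is positive definite. Since $1/P_{e'e'}=\min\{M_{ee}:e\cdot e'=1\}$, the two upper bounds follow. The best linear estimator based on $(Y_2,Y_3)$ shows that
$P\succeq e_\xi e_\xi^\top+\lambda e_Ge_G^\top+\gamma e_pe_p^\top$. This gives $P\succeq I$ and the two lower bounds.

Finally, Lemma \ref{lem:calc}(ii) and the Cauchy--Schwarz inequality give $\partial_\gamma M_{ee}\le-M_{ep}^2$ for every $e$. Thus $\partial_\gamma P=-P(\partial_\gamma M)P\succeq e_pe_p^\top$. In the same way $\partial_\lambda P\succeq e_Ge_G^\top$. Evaluating these inequalities at $e_G$ and $e_p$ proves the monotonicity.
\end{proof}

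\subsection{Derivation of the transport equation using the Haar measure}

Fix $\theta\in(0,\pi/2)$. Superscripts $(1),(2),(3)$ denote replicas, that is, copies of the hidden inputs drawn independently from the posterior. By Bayes' rule we may take the true inputs as replica $1$. For random variables depending on $(\gamma,\lambda,h)$, write $a\approx a'$ if $\int_{\mathcal K}\EE|a-a'|\to0$. All the normalized inner products below have bounded moments of every order, so such relations can be multiplied. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:conc}
For bounded $e,e'\in\RR^2$ and replicas $a,a'$,
\[
\frac1nS_e^{(a)}\cdot S_{e'}^{(a')}\approx e\cdot e'-\mathbf 1_{a\ne a'}M_{ee'}.
\]
If $b$ is a function of the data with $\EE|b|^4\le Cn^2$, then $\frac1n(S_e^{(1)}-S_e^{(2)})\cdot b\approx0$.
\end{lem}

\begin{prop}\label{prop:ward}
Let $\err=|P_{Gp}-c\beta|+|s\,\partial_\theta u-c+\beta M_{Gp}|$. Then $\err\le C$, and $\int_{\mathcal K}\err\to0$ for every $\theta\in(0,\pi/2)$.
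\end{prop}

\begin{proof}
The bound follows from \eqref{eq:ends} and Lemma \ref{lem:mono}.

We use $w$ as a variable in place of $G$, so that $G=(w-c\xi)/s$ and $p=(cw-\xi)/s$. Given $O$ and the inputs of $x$ and $f$, the density of $(w,Y)$ is a constant multiple of
\[
\varpi=\exp\Big(-\tfrac12|G|^2-\tfrac12|Y_1-f_h(w)|^2-\tfrac12|Y_2-\sqrt\gamma p|^2-\tfrac12|Y_3-\sqrt{\lambda-1}\,G|^2\Big).
\]
Integrating over $w$ and the hidden inputs of $x$ and $f$ gives the density $\ZZ$ of $Y$ given $\FF$.

For a skew-symmetric $\Omega$, let $D_\Omega$ be the derivative along $O\mapsto e^{t\Omega}O$, with $w$, $Y$ and the inputs of $x$ and $f$ held fixed. The term containing $f_h$ does not move. Setting
\[
\kappa=c\lambda e_G+\gamma e_p,\qquad b=\sqrt\gamma\,Y_2+c\sqrt{\lambda-1}\,Y_3,\qquad\sigma=S_\kappa-b,
\]
we find
\begin{equation}\label{eq:D}
sD_\Omega\log\varpi=\sigma\cdot\Omega\xi,\qquad sD_\Omega\log\ZZ=\EE[\sigma\cdot\Omega\xi\mid\text{data}].
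\end{equation}
When $\Omega$ depends on some replicas, the last expectation is taken over a new one. Since $\kappa\cdot e_G=c\beta$, we also have, for every $e$,
\begin{equation}\label{eq:det}
M_{\xi\xi}M_{e\kappa}-M_{\xi e}M_{\xi\kappa}=(e\cdot e_G)\,c\beta\det M.
\end{equation}

\emph{First term of $\err$.} Condition on $Y$, on the revealed inputs other than $O$, and on replicas $1$ and $2$, written in the variable $w$. The law of $O$ then has a density proportional to $\varpi^{(1)}\varpi^{(2)}/\ZZ$ with respect to the Haar measure. Let
\[
\Delta_w=w^{(1)}-w^{(2)},\qquad\Delta_\xi=O(x^{(1)}-x^{(2)}),\qquad\Omega=\Delta_w\Delta_\xi^\top-\Delta_\xi\Delta_w^\top.
\]
With $E_{ij}$ the elementary matrices, the vector field $O\mapsto\Omega O$ has divergence
\[
\sum_{i<j}D_{E_{ij}-E_{ji}}\Omega_{ij}=-\sum_{i<j}(\Delta_{w,i}\Delta_{\xi,i}+\Delta_{w,j}\Delta_{\xi,j})=-(n-1)\Delta_w\cdot\Delta_\xi.
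\]
Moreover $\EE\Delta_w\cdot\Delta_\xi=2nM_{\xi w}$. Integration by parts on $SO(n)$ and \eqref{eq:D} therefore give
\[
2sn(n-1)M_{\xi w}=\EE\big[\sigma^{(1)}\cdot\Omega\xi^{(1)}+\sigma^{(2)}\cdot\Omega\xi^{(2)}-\sigma^{(3)}\cdot\Omega\xi^{(3)}\big].
\]
By Lemma \ref{lem:conc}, $\frac1n(S_e^{(1)}-S_e^{(2)})\cdot S_{e'}^{(a)}$ is asymptotic to $M_{ee'}$, $-M_{ee'}$ and $0$ for $a=1,2,3$, and $b$ does not contribute. After division by $n^2$, the third term is negligible. Each of the first two is asymptotic to $M_{w\kappa}M_{\xi\xi}-M_{\xi\kappa}M_{\xi w}$, which equals $sc\beta\det M$ by \eqref{eq:det}. Hence
\begin{equation}\label{eq:ward}
M_{\xi w}\approx c\beta\det M.
\end{equation}
A quarter turn maps $e_\xi,e_w$ to $e_G,e_p$, so $P_{Gp}=M_{\xi w}/\det M$. For fixed $\theta$, Lemma \ref{lem:mono} bounds $\det M$ from below. Thus $P_{Gp}\approx c\beta$.

\emph{Second term of $\err$.} We cancel the motion of $w$ by a measure-preserving motion of $(O,G)$. Quantities without a superscript now refer to replica $1$. Let $Z^{(2)}=Y-X^{(2)}$, whose posterior mean is $-\nabla_Y\log\ZZ$. Since $Z$ is independent of the inputs, Lemma \ref{lem:calc}(iii) gives
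\[
n\partial_\theta u=\EE[\dot X\cdot Z^{(2)}],\qquad\dot X=\big(Df_h(w)p,\,-\sqrt\gamma\,w,\,0\big).
\]
Now take $\Omega=(\xi G^\top-G\xi^\top)/n$. Given $x$, the map $(O,G)\mapsto(e^{t\Omega}O,e^{t\Omega}G)$ preserves the law of $(O,G)$. Indeed, it fixes $G_0=O^\top G$, which is independent of $O$, and it multiplies $O$ on the right by $\exp(t(xG_0^\top-G_0x^\top)/n)$. Differentiating $\EE\log\ZZ$ along this map gives
\[
\EE[\check X\cdot Z^{(2)}]=\EE D_\Omega\log\ZZ,\qquad\check X=\big(Df_h(w)\Omega w,\,\sqrt\gamma\,\Omega p,\,\sqrt{\lambda-1}\,\Omega G\big).
\]
Up to errors $o(\sqrt n)$ in $L^2$, we have $\Omega\xi=-G$ and $\Omega G=\xi$, hence $\Omega w=-p$ and $\Omega p=w$. So $\dot X+\check X=(0,0,\sqrt{\lambda-1}\,\xi)$ up to such an error. Adding the two identities and using \eqref{eq:D},
\begin{equation}\label{eq:dtheta}
s\,\partial_\theta u\approx\frac{s\sqrt{\lambda-1}}n\EE[\xi\cdot Z_3^{(2)}]-\frac1n\EE[\sigma^{(2)}\cdot\Omega\xi^{(2)}].
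\end{equation}
As $Z_3^{(2)}=Z_3+\sqrt{\lambda-1}(G-G^{(2)})$, the first term equals $s(\lambda-1)M_{\xi G}$.

Next, $b=S_\kappa-cG+\sqrt\gamma Z_2+c\sqrt{\lambda-1}Z_3$. Lemma \ref{lem:conc} thus gives $\frac1nS_e\cdot\sigma^{(2)}\approx c\,(e\cdot e_G)-M_{e\kappa}$. With \eqref{eq:det},
\begin{align*}
\frac1n\sigma^{(2)}\cdot\Omega\xi^{(2)}&=\frac{(\sigma^{(2)}\cdot\xi)(G\cdot\xi^{(2)})-(\sigma^{(2)}\cdot G)(\xi\cdot\xi^{(2)})}{n^2}\\
&\approx M_{\xi\kappa}M_{\xi G}-(c-M_{G\kappa})(1-M_{\xi\xi})=-c\beta\det M-c+cM_{\xi\xi}+M_{G\kappa}.
\end{align*}
We insert this in \eqref{eq:dtheta}, and use $cM_{\xi\xi}+sM_{\xi G}=M_{\xi w}$ and $M_{G\kappa}-s\lambda M_{\xi G}=\beta M_{Gp}$. The result is
\[
s\,\partial_\theta u\approx(c\beta\det M-M_{\xi w})+c-\beta M_{Gp}.
\]
The bracket is negligible by \eqref{eq:ward}.
\end{proof}

We now turn these two relations into a transport equation. Fix $\theta_0\in(0,\pi/2)$ and let $\theta\ge\theta_0$. The constants in $O(\err)$ may depend on $\theta_0$. The matrix
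\[
P^0=\hat\lambda e_\xi e_\xi^\top+\lambda e_Ge_G^\top+\hat\gamma e_we_w^\top+\gamma e_pe_p^\top
\]
satisfies $I\preceq P^0\preceq CI$. Its entries $GG$ and $pp$ are those of $P$, and $P^0_{Gp}=c\beta$. Hence $P=P^0+O(\err)$. With $d=\lambda-\hat\lambda$, its entries in the basis $e_w,e_p$ are
\[
P^0_{ww}=\lambda+\hat\gamma-c^2d,\qquad P^0_{wp}=scd,\qquad P^0_{pp}=\beta-s^2d.
\]
Inverting this matrix gives
\begin{equation}\label{eq:inv}
\beta M_{pp}-1=\frac{s^2d\,(\lambda+\hat\gamma)}{\det P^0}+O(\err),\qquad M_{wp}=-\frac{scd}{\det P^0}+O(\err),
\end{equation}
\begin{equation}\label{eq:sum}
\big|1/M_{ww}-\hat\lambda-\hat\gamma\big|\le Cs^2+O(\err).
\end{equation}
Let $q=1/(\lambda+\hat\gamma)$. By \eqref{eq:inv}, $sM_{wp}=-cq(\beta M_{pp}-1)+O(\err)$. Since $M_{Gp}=sM_{wp}+cM_{pp}$, the definition of $\err$ and \eqref{eq:immse} give
\[
s\,\partial_\theta u=c(\beta q-1)(\beta M_{pp}-1)+O(\err)=2c\beta(\beta q-1)\,\partial_\gamma u+O(\err).
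\]
For fixed $(\lambda,h)$, replace $\gamma$ by the variable
\[
\zeta=s^2/\beta\in J_\theta:=\big[s^2/(\lambda+\Gamma),\,s^2/\lambda\big],
\]
and write $U(\theta,\zeta)$ for $u$. Then $\partial_\zeta U=-(\beta^2/s^2)\partial_\gamma u$ and $\partial_\theta U=\partial_\theta u+2(c/s)\beta\,\partial_\gamma u$. Together with \eqref{eq:inv}, this yields
\begin{equation}\label{eq:transport}
\partial_\theta U+2sc\,q\,\partial_\zeta U=O(\err),\qquad|\partial_\zeta U|\le C|\lambda-\hat\lambda|+O(\err).
\end{equation}
Define
\[
\mathcal E(\lambda,h)=\int_0^\Gamma\err|_{\theta=\theta_0}\,d\gamma+\int_{\theta_0}^{\pi/2}\!\!\int_0^\Gamma\err\,d\gamma\,d\theta.
\]
Proposition \ref{prop:ward} and dominated convergence show that $\iint\mathcal E\,d\lambda\,dh\to0$.

\begin{prop}\label{prop:flow}
For every $(\lambda,h)$ there is a map $\Xi:J_{\theta_0}\to J_{\pi/2}$ such that $\Xi(\zeta')-\Xi(\zeta)\ge\zeta'-\zeta$ whenever $\zeta'\ge\zeta$, and
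\[
\int_{J_{\theta_0}}\big|U(\pi/2,\Xi(\zeta))-U(\theta_0,\zeta)\big|\,d\zeta=O(\mathcal E(\lambda,h)).
\]
\end{prop}

\begin{proof}
Extend $q(\theta,\cdot)$ outside $J_\theta$ by its boundary values. For each $n$, it is continuous, and Lipschitz in $\zeta$ by Lemma \ref{lem:calc}(ii). Let $\Xi_\theta$ be the flow of $\dot\zeta=2sc\,q(\theta,\zeta)$ started at $\theta_0$.

Since $1/(\lambda+\Gamma)\le q\le1/\lambda$ and $(s^2)'=2sc$, the flow maps $J_{\theta_0}$ into $J_\theta$. By Lemma \ref{lem:mono}, $q$ is nondecreasing in $\zeta$, so the distance between two trajectories never decreases. The image of the Lebesgue measure under $\Xi_\theta$ therefore has density at most one. We integrate the first relation of \eqref{eq:transport} along each trajectory and then over the starting point, and we take $\Xi=\Xi_{\pi/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\eta\in(0,1/2)$. The numbers $\Lambda$ and $\theta_0$ below do not depend on $n$, while the selected values of $h$, $\lambda$ and $\zeta$ may.

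\subsubsection{Upper bound}

Let $v$ attain the minimum in $\Phi^\star$. Take $\Lambda=1/\eta+1$ and $\lambda_0=\min(1/v,1/\eta)$. By \eqref{eq:ends}, we can choose $\theta_0$ such that $|u-T_h|\le\eta$ at $\theta_0$. Since $\iint\mathcal E\to0$, there are $\lambda\in[\lambda_0,\lambda_0+\eta]$ and $h\in[0,\eta]$ with $\mathcal E(\lambda,h)\to0$. Note that $|1/\lambda-v|\le2\eta$.

The length of $J_{\theta_0}$ is bounded below, so Proposition \ref{prop:flow} provides $\zeta$ with $U(\theta_0,\zeta)=U(\pi/2,\Xi(\zeta))+o(1)$. By \eqref{eq:ends},
\[
T_h\le\max_{\gamma\le\Gamma}\Phi_h(\gamma,1/\lambda)+\eta+o(1).
\]
By \eqref{eq:cont}, $T_0\le\Phi^\star+3\eta+C_0\sqrt{2\eta}+o(1)$. We then let $\eta\to0$.

\subsubsection{Lower bound}

Here $\Lambda=1/\delta+2$, so the constants $C$ do not depend on $\eta$. Let $N=\lceil1/\eta\rceil$, $r=\eta/(3N)$ and $\theta_0=\eta r$.

\emph{Step 1: choice of $h$ away from phase transitions.} The function $h\mapsto T_h$ is concave, with derivative in $[0,1/2]$. Split $[0,\eta]$ into $N$ intervals of length $3r$. On one of them, say $[h_-,h_+]$, the derivative varies by at most $\eta$. Choose $h$ in its middle third with $\int_1^\Lambda\mathcal E(\lambda,h)\,d\lambda\to0$.

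At $\theta_0$, the function $u$ is concave in $h$ and within $C\theta_0$ of $T_h$. Difference quotients with step $r$ give, for all $(\gamma,\lambda)$,
\[
T'_{h_+}-C\eta\le\partial_hu\le T'_{h_-}+C\eta.
\]
By \eqref{eq:immse}, $M_{ww}$ at $\theta_0$ varies by at most $C\eta$ as a function of $(\gamma,\lambda)$.

\emph{Step 2: choice of $\lambda$ close to $\hat\lambda$.} We remain at $\theta=\theta_0$. By the choice of $h$, there are points
\[
z_-\in[0,\Gamma/3]\times[1,1+\eta],\qquad z_+\in[2\Gamma/3,\Gamma]\times[\Lambda-1,\Lambda]
\]
of the $(\gamma,\lambda)$ plane at which $\err\to0$. At these points $1/M_{ww}\le C$ for large $n$, by \eqref{eq:sum}. Step 1 and \eqref{eq:sum} then show that $\hat\lambda+\hat\gamma$ increases by at most $C\eta+o(1)$ from $z_-$ to $z_+$. Both summands are monotone, so $\hat\lambda$ varies by at most $C\eta+o(1)$ on the whole rectangle with corners $z_\pm$.

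Since $1\le\hat\lambda(z_-)\le1/\delta$, we can choose $\lambda\in[\hat\lambda(z_-)+\eta,\hat\lambda(z_-)+2\eta]$ with $\mathcal E(\lambda,h)\to0$. For $\gamma\in[\Gamma/3,2\Gamma/3]$, the point $(\gamma,\lambda)$ lies in the rectangle, so $|\lambda-\hat\lambda|\le C\eta+o(1)$. Let $J'\subset J_{\theta_0}$ be the corresponding interval of $\zeta$. The second relation of \eqref{eq:transport} gives
\begin{equation}\label{eq:flat}
|U(\theta_0,\zeta')-U(\theta_0,\zeta)|\le C\eta|\zeta'-\zeta|+o(1),\qquad\zeta,\zeta'\in J'.
\end{equation}

\emph{Step 3: transport of the small slope.} Split $J'$ into $2N+1$ equal pieces. Their length is bounded below independently of $n$. By Proposition \ref{prop:flow}, we can pick one point in every other piece, $\zeta_0<\dots<\zeta_N$, such that
\[
U(\pi/2,\Xi(\zeta_j))=U(\theta_0,\zeta_j)+o(1).
\]
As $J_{\pi/2}\subset[0,1]$, some $j$ satisfies $\Xi(\zeta_{j+1})-\Xi(\zeta_j)\le\eta$. This gap is also at least $\zeta_{j+1}-\zeta_j$. By \eqref{eq:flat}, the slope of $U(\pi/2,\cdot)$ across the gap is at most $C\eta+o(1)$ in absolute value.

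The mean value theorem gives a point of the gap where $\partial_\zeta U$ equals this slope. Let $\gamma^*\in[0,\Gamma]$ be the corresponding value of $\gamma$. Since $U(\pi/2,\cdot)$ is $C$-Lipschitz, \eqref{eq:ends} yields
\begin{equation}\label{eq:star}
|\Phi_h(\gamma^*,1/\lambda)-T_h|+\Big|\mmse(\gamma^*)-\frac1{\lambda+\gamma^*}\Big|\le C\eta+o(1).
\end{equation}

\emph{Step 4: conclusion.} Define $v^*$ by $1/v^*=1/\mmse(\gamma^*)-\gamma^*$. By \eqref{eq:cross}, $v^*\in[0,1]$ and $\gamma^*$ maximizes $\Phi_0(\cdot,v^*)$. The map $t\mapsto t/(1-\gamma^*t)$ is $(1+\Gamma)^2$-Lipschitz on $[0,1/(1+\gamma^*)]$, so \eqref{eq:star} gives $|v^*-1/\lambda|\le C\eta+o(1)$. By \eqref{eq:cont} and \eqref{eq:star},
\[
\Phi^\star\le\Phi_0(\gamma^*,v^*)\le T_0+C\sqrt\eta+o(1).
\]
Letting $\eta\to0$ completes the proof of Theorem \ref{thm:main}.\qed

\subsection{Proof of Theorems \ref{thm:lin} and \ref{thm:deep}}

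\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $x_k$ be the $k$-th group of coefficients. By invariance, $I(x;y\mid A)$ is the expectation over $A$ of $\II(\sum_kA_kO_kx_k)$, where the $O_k$ are independent rotations and $A$ is frozen.

Suppose first that each $\mu_k$ is a Lipschitz image of a Gaussian law. Apply Theorem \ref{thm:main} to the source $x_1$, treating the other groups as part of the channel. Apply it next to $x_2$, with $G_{v_1}$ as part of the channel, and so on. The errors are uniform in $A$ and $v$. After $K$ steps there remains $\II(\sum_kA_kG_{v_k})=\frac12\log\det(I+AVA^\top)$, which gives the formula.

Fix $\Gamma>B^2$. Lemma \ref{lem:trunc}, applied to one group at a time, allows us to restrict every $\gamma_k$ to $[0,\Gamma]$. A general prior is the image of a Gaussian law by a square-integrable function. This function is an $L^2$ limit of Lipschitz functions of the same norm. By Lemma \ref{lem:calc}(iii), both sides of the formula, divided by $n$, pass to this limit uniformly in $n$.

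We turn to the fixed points. At a solution of \eqref{eq:fp}, \eqref{eq:cross} shows that $v_k\le\rho_k$ and that $\gamma$ maximizes $\Phi_A(\cdot,v)$. Hence $\Phi_A(\gamma,v)\ge\mathcal L(A)$.

Conversely, let $v$ minimize the truncated formula. By \eqref{eq:cross}, the maximizers of $\Phi_A$ in $\gamma_k\in[0,\Gamma]$ form a closed interval $\mathcal M_k$. We have
\[
\partial_{v_k}\Phi_A=\frac{n_k}2\Big(t_k-\frac{\gamma_k}{1+\gamma_kv_k}\Big),\qquad t_k=\frac1{n_k}\Tr\big[A_k^\top(I+AVA^\top)^{-1}A_k\big]\in\Big(0,\frac{B^2}{1+B^2v_k}\Big].
\]
This derivative vanishes at a unique $\gamma_k^*\in(0,B^2]$. We show that $\gamma_k^*\in\mathcal M_k$, using Danskin's formula for the directional derivatives of a maximum.
\begin{itemize}
\item[-] If $\mathcal M_k$ lies strictly above $\gamma_k^*$, increasing $v_k$ lowers the objective. So $v_k=\rho_k$. But then $0\in\mathcal M_k$, a contradiction.
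\item[-] If $\mathcal M_k$ lies strictly below $\gamma_k^*$, decreasing $v_k$ lowers the objective. So $v_k=0$. But then $\Gamma\in\mathcal M_k$, a contradiction.
\end{itemize}
Thus $\gamma_k^*$ is an interior maximizer. This gives the first equality in \eqref{eq:fp}, and forces $v_k>0$. By the Woodbury identity, the last member of \eqref{eq:fp} equals $v_k-v_k^2t_k=v_k/(1+\gamma_k^*v_k)$. So $(\gamma^*,v)$ is a solution with value $\mathcal L(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
Let $W_\ell(v)$ be the value of $\II(x_L)$ when $O_\ell x_{\ell-1}$ is replaced by $G_v$, of total variance $\rho_\ell$. Theorem \ref{thm:main} gives
\[
\II(x_L)=\min_{v_1\le\rho_1}\sup_{\gamma_1\ge0}\Big\{\psi_0(\gamma_1)-\frac{n_1}2\log(1+\gamma_1v_1)+W_1(v_1)\Big\}+o(n).
\]
For $\ell<L$, the vector $f_\ell(G_{v_\ell},g_\ell)$ is a regular source, whose normalized second moment is $\rho_{\ell+1}$ for every $v_\ell$. The later blocks form a regular channel. Hence, uniformly in $v_\ell$,
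\[
W_\ell(v_\ell)=\min_{v_{\ell+1}\le\rho_{\ell+1}}\sup_{\gamma_{\ell+1}\ge0}\Big\{\psi_\ell(v_\ell,\gamma_{\ell+1})-\frac{n_{\ell+1}}2\log(1+\gamma_{\ell+1}v_{\ell+1})+W_{\ell+1}(v_{\ell+1})\Big\}+o(n).
\]
Finally $W_L(v_L)=\psi_L(v_L,1)$. Each $\gamma_\ell$ appears in only one of these steps, so the suprema can be taken after all the $v_\ell$ are fixed. This is \eqref{eq:deep}.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma \ref{lem:trunc}}

We may assume $\rho>0$. Let $\Psi(v)=\II(f(G_v))$, which is continuous. For $\lambda\ge1/\rho$, the quantity $\Psi(1/\lambda)+\frac n2\log(\rho\lambda)$ equals $\II\big((f(W),\sqrt{\lambda-1/\rho}\,W)\big)$, with $W\sim\mathcal N(0,\rho I)$ hidden. By Lemmas \ref{lem:calc}(i) and \ref{lem:vT}, its derivative in $\lambda$ is at least $n/(2(\lambda+\Gamma))$. So $\Psi(v)-\frac n2\log(1+\Gamma v)$ is nonincreasing in $v$.

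Define $v_\Gamma\in[0,\rho]$ by $1/v_\Gamma=1/\mmse(\Gamma)-\Gamma$. For $v\le v_\Gamma$, \eqref{eq:cross} shows that the maximum in $\mathcal R_x^\Gamma(v)$ is attained at $\gamma=\Gamma$. Hence the continuous function $\mathcal R_x^\Gamma+\Psi$ is nonincreasing on $[0,v_\Gamma]$, and it has a minimizer in $[v_\Gamma,\rho]$. On that interval, \eqref{eq:cross} gives $\mathcal R_x^\Gamma=\mathcal R_x$. Since $\mathcal R_x\ge\mathcal R_x^\Gamma$ everywhere, the two minima agree.\qed

\subsection{Proof of Lemma \ref{lem:conc}}

\emph{Concentration of the evidence.} We view $\log\ZZ$, evaluated at $Y=X+Z$, as a function of $Z$ and of the inputs. By regularity, its gradient in the Gaussian variables is bounded by the posterior mean of $C|Z^{(2)}|$. Its gradient in a rotation is bounded in Frobenius norm by the posterior mean of $C|Z^{(2)}|(\sqrt n+|\mathbf g^{(1)}|+|\mathbf g^{(2)}|)$. Here $\mathbf g^{(a)}$ lists the Gaussian inputs of replica $a$, and $Z^{(2)}=Y-X^{(2)}$ is standard Gaussian by Bayes' rule.

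The mean squares of these gradients are at most $Cn$ and $Cn^2$. The Poincar\'e constant is $1$ for the Gaussian variables and $O(1/n)$ for the rotations \cite[Chapter 5]{Meckes}. Therefore $\Var\log\ZZ\le Cn$. The same argument gives $\Var|W|^2\le Cn$ for any regular vector $W$. Since $\EE|S_e|^2=n|e|^2$, polarization proves the case $a=a'$.

\emph{Fluctuations under the posterior.} Let $m_e$ and $\Sigma_e$ be the posterior mean and covariance of $S_e$. The data contain Gaussian observations of $S_e$ for $e=e_p,e_G,e_w$, with strengths $t=\gamma,\lambda-1,h$. For these $e$, Lemma \ref{lem:calc}(ii) gives $\int\EE\|\Sigma_e\|_F^2\,dt\le n$.

If $e=\alpha e_w+\alpha'e_p$, then $\Sigma_e\preceq2\alpha^2\Sigma_{e_w}+2\alpha'^2\Sigma_{e_p}$. So $\int_{\mathcal K}\EE\|\Sigma_e\|_F^2\le Cn$ for every bounded $e$. Let $b$ be a function of the data and of replicas other than $a$, with $\EE|b|^4\le Cn^2$. Then
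\[
\int_{\mathcal K}\EE\big((S_e^{(a)}-m_e)\cdot b\big)^2\le\int_{\mathcal K}\EE\big[\|\Sigma_e\|_F|b|^2\big]\le Cn^{3/2}.
\]
This proves the second assertion. It also shows that $\frac1nS_e^{(a)}\cdot S_{e'}^{(a')}\approx\frac1nm_e\cdot m_{e'}$ for $a\ne a'$. The expectation of the right side is $e\cdot e'-M_{ee'}$.

\emph{Fluctuations of the posterior mean.} For $\theta\in(0,\pi/2)$, no two of $e_p,e_G,e_w$ are parallel. A quadratic form on $\RR^2$ is determined by its values at three such vectors. It thus remains to show that $|m_e|^2/n$ concentrates for these three choices.

Fix one of them. Realize its observation as the process $y_t=tS_e+B_t$, with $B$ a Brownian motion, and keep the other data fixed. Let $m(t)$ be the posterior mean of $S_e$. Let $\ell_t$ be the log-density of the data given $\FF$, taken with respect to the law of $B_t$ in the variable $y_t$. Up to a constant, $\ell_t$ has the law of $\log\ZZ+\frac12|\sqrt tS_e+Z|^2$, where $Z$ is the noise of this observation. Hence $\Var\ell_t\le Cn$.

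The innovation formula of nonlinear filtering \cite[Chapter 7]{LS} states that
\[
d\ell_t=\tfrac12|m(t)|^2dt+m(t)\cdot d\widetilde B_t
\]
for a Brownian motion $\widetilde B$. As $m$ is a martingale, $\EE|m(t')-m(t)|^2=n(M_{ee}(t)-M_{ee}(t'))$ for $t'\ge t$. For $0<\epsilon\le1$, it follows that
\[
\EE\Big|\frac{|m(t)|^2}n-\frac{2(\ell_{t+\epsilon}-\ell_t)}{n\epsilon}\Big|\le2\sqrt{M_{ee}(t)-M_{ee}(t+\epsilon)}+\frac2{\sqrt{n\epsilon}}.
\]
The function $M_{ee}$ is nonincreasing with values in $[0,1]$, so $\int(M_{ee}(t)-M_{ee}(t+\epsilon))\,dt\le\epsilon$. With the variance bound, we obtain
\[
\int_{\mathcal K}\frac1n\EE\big||m_e|^2-\EE|m_e|^2\big|\le C\sqrt\epsilon+\frac C{\epsilon\sqrt n}.
\]
The choice $\epsilon=n^{-1/3}$ ends the proof.\qed

\subsection{Proof of Corollary \ref{cor:lab}}

A rotation invariant vector with squared norm $n_\ell(\rho_\ell+o_{\mathbb P}(1))$ can be coupled to $\mathcal N(0,\rho_\ell I)$ at distance $o_{\mathbb P}(\sqrt n)$. By Gaussian concentration and induction over the blocks, $|x_{L-1}|^2/n_L$ therefore tends in probability to $\bar\rho=\lim\rho_L$. A coordinate of a uniform point on the sphere of radius $\sqrt{n_L}$ tends to $\mathcal N(0,1)$ in total variation \cite{DF}. Hence each coordinate of $O_Lx_{L-1}$ tends to $\mathcal N(0,\bar\rho)$ in total variation. So does each coordinate of $G_v$, uniformly in $v$.

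For any vector $y$ of $n_L$ labels, Fano's inequality applied to each coordinate gives
\[
0\le H(y\mid\FF)-\II(\sqrt t\,y)\le n_L\,\epsilon(t),\qquad\epsilon(t)\to0\text{ as }t\to\infty.
\]
Choose a Lipschitz function $\tilde\varphi$, bounded by $\sup|\varphi|$, at distance at most $t^{-2}$ from $\varphi$ in $L^2(\mathcal N(0,\bar\rho)\otimes\mathcal N(0,1))$. By Lemma \ref{lem:calc}(iii), replacing $\varphi$ by $\tilde\varphi$ changes $\II(\sqrt t\,y)$ by $O(n/t)+o(n)$. This holds in the network, and also in the Gaussian model uniformly in $v$. We apply Theorem \ref{thm:deep} with last block $\sqrt t\,\tilde\varphi$, and let $n\to\infty$ and then $t\to\infty$.\qed

\end{document}
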